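# Reducing the duality gap of the pooling problem uniformly in the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioning the set of pool proportions makes the Lagrangian duality gap of any one pooling problem arbitrarily small. We ask how small it can be made when the parts may be adapted to the data but their number may not. The answer is $\rho(G)$, the fractional number of cycle-free sets needed to cover the products in the pool–product graph $G$. Every instance has a partition whose bound is at most $(1+\varepsilon)\rho(G)$ times the optimal profit, and whose size is bounded in terms of $\varepsilon$ and the numbers of products and of shared capacities. No size fixed in advance guarantees a factor below $\rho(G)$. For fixed $G$, the same number is the threshold of polynomial-time approximability, unless P = NP. In the lower bounds only $G$ is prescribed; the components and qualities are chosen freely.

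*Key words:* Global optimization, duality gap, partitioning, pooling problem, fractional arboricity, approximation threshold.

## Introduction

In the formulation of Ben-Tal, Eiger and Gershovitz [2], the pooling problem is

$$(\mathrm P)\qquad v^*=\max\ \sum_j\Big[\sum_l\Big(d_j-\sum_i c_iq_{il}\Big)y_{lj}+\sum_i(d_j-c_i)z_{ij}\Big]$$

subject to $y,z\ge0$, $q\in Q=\prod_lQ_l$ and

$$\sum_{l,j}q_{il}y_{lj}+\sum_jz_{ij}\le A_i,\qquad \sum_jy_{lj}\le S_l,\tag{1}$$

$$\sum_ly_{lj}+\sum_iz_{ij}\le D_j,\qquad \sum_l\Big(\sum_iC_{ik}q_{il}-P_{jk}\Big)y_{lj}+\sum_i(C_{ik}-P_{jk})z_{ij}\le0.\tag{2}$$

Here $i$, $l$, $k$ and $j=1,\dots,J$ index components, pools, qualities and products, and the sums run over the arcs present in the network. The composition $q_l$ of pool $l$ ranges over a unit simplex $Q_l$. The variables $y_{lj}$ are flows from pools, and the $z_{ij}$ are direct flows. The demands $D_j$ are finite. The *shared capacities* $A_i,S_l$ lie in $(0,\infty]$, and $R$ denotes the number of finite ones.

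For fixed $q$, (P) is a linear program $\max\{c(q)^{\mathrm T}x: A(q)x\le b,\ x\ge0\}$. The Lagrangian dual bound of a nonempty set $U\subset Q$ is

$$B(U)=\inf\{b^{\mathrm T}\lambda:\ \lambda\ge0,\ A(q)^{\mathrm T}\lambda\ge c(q)\ \ \forall q\in U\}.$$

As in [2], a *partition* is a finite family of sets whose union is $Q$. Its bound is the largest value of $B$ on its parts, and is at least $v^*$. The main theorem of [2] says that this bound tends to $v^*$ as the partition is refined.

The fineness required by that theorem depends on the prices and specifications. A refinery keeps its network while these numbers change, so it is natural to ask whether the network alone limits the number of dual problems needed. *If the parts may be chosen after seeing the data, but their number must be fixed beforehand, how far can the gap be reduced?*

Let $G$ be the bipartite graph of arcs from pools to products. Pools with a single component are left out of $G$, and their outflows are treated as direct flows. Call a set $F$ of products *independent* if no two of them share a pool. Call it *acyclic* if $F$ and its adjacent pools induce a forest in $G$. Define

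$$\rho(G)=\max\Big\{\sum_j\omega_j:\ \omega\ge0,\ \sum_{j\in F}\omega_j\le1\ \text{ for all acyclic }F\Big\},\tag{3}$$

and define $\chi(G)$ in the same way with independent sets. By linear programming duality these are fractional covering numbers, and $1\le\rho(G)\le\chi(G)\le J$.

We prove in Section 2 that every instance has a partition with at most

$$J\,\big(5(R+1)J^2/\varepsilon\big)^{(R+1)(J-1)}$$

parts whose bound is at most $(1+\varepsilon)\rho(G)v^*$. Section 3 shows that no number of parts fixed in advance guarantees a factor below $\rho(G)$ for all instances with graph $G$. Thus the relative gap can be closed uniformly in the data exactly when $G$ is a forest. If the parts themselves must be chosen before the data, the factor is $\chi(G)$.

In Section 4 we show that, for fixed $G$, the factor $(1+\varepsilon)\rho(G)$ is attained by a polynomial-time algorithm, and that improving on $\rho(G)$ is NP-hard when $G$ has a cycle. Section 5 evaluates the two numbers for some networks.

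The closest earlier work is that of Dey and Gupte [5]. They prove that piecewise-linear relaxations of (P) are within the factor $J$, and that for each such relaxation some instance nearly attains this factor. They also give a $J$-approximation algorithm, and a hardness bound of $J^{1-\varepsilon}$ when $J$ is part of the input. Their relaxation is fixed before the instance. We allow it to adapt, and we obtain the exact factor for every $G$.

Convergence of partitioned dual bounds on a fixed instance is studied in [6, 10, 18]. The complexity of solving (P) exactly is studied in [1, 4, 9]. Piecewise constant multipliers are a case of finite adaptability [3], for which Kurtz [11] bounds the number of pieces when the recourse is integer.

## 1. Evaluating the dual bound

A *recipe* for product $j$ is a vector $\xi_j=((x_{lj})_l,z_j)\ge0$. Here $x_{lj}$ lists the amounts of the components that reach $j$ through pool $l$, so that $x_{lj}=y_{lj}q_l$ in (P).

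The constraints (2) say that $\xi_j$ lies in a polytope $X_j$ containing $0$. The profit $\pi_j(\xi_j)$ is linear. After scaling, the constraints (1) read

$$\sum_ju_{rj}(\xi_j)\le1,\qquad r=1,\dots,R,\tag{4}$$

where each $u_{rj}$ is linear with nonnegative coefficients.

Let $U_l$ be the projection of $U$ on $Q_l$, and let $\operatorname{cone}U_l$ be the convex cone it generates. Consider

$$(\mathrm P_U)\qquad \sup\Big\{\sum_j\pi_j(\xi_j):\ \xi_j\in X_j,\ (4),\ x_{lj}\in\operatorname{cone}U_l\ \ \forall l,j\Big\}.$$

For $U=\{q\}$ this is (P) with $q$ fixed. Any recipe may be scaled down or replaced by $0$, so we may always assume that every $\pi_j(\xi_j)\ge0$.

**Lemma 1.** *$B(U)\ge\sup(\mathrm P_U)$, with equality if $U$ is a polytope.*

**Proof.** The column of $y_{lj}$ depends affinely on $q_l$ and on no other part of $q$. Given finitely many points of $U$, form the linear program having one copy of this column for each point. It is $(\mathrm P_{U'})$, where $U'$ is the set of chosen points. Every $\lambda$ in the definition of $B(U)$ is feasible for its dual, and the inequality follows.

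If $U$ is a polytope, choose its vertices. The dual of this linear program then has value $B(U)$, as in [2, Theorem 3]. □

Definition (3) has the following consequence, which we use repeatedly:

$$\text{for any weights }w_j\ge0,\text{ some acyclic }F\text{ has }\ \sum_{j\in F}w_j\ge\frac1{\rho(G)}\sum_jw_j.\tag{5}$$

The same holds for independent sets and $\chi(G)$.

**Lemma 2.** *$B(Q)\le\chi(G)v^*$.*

**Proof.** Solve $(\mathrm P_Q)$ and keep only an independent set of products earning at least $B(Q)/\chi(G)$. Each pool now feeds at most one product, whose recipe determines a composition for that pool. The solution is therefore feasible for (P). □

## 2. Reducing the gap with a bounded number of parts

A *block* is a product of polytopes, one in each $Q_l$; it may be empty. Let $T$ be a set of recipes for product $j$. We say that $U\subset Q$ *serves* $T$ if $U\ne\emptyset$ and some $\xi\in T$ has $x_{lj}\in\operatorname{cone}U_l$ for every pool $l$ adjacent to $j$. A point $q$ serves $T$ if $\{q\}$ does.

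We begin with a standard consequence of the separation theorem.

**Lemma 3.** *Let $E$ be a polytope and $Y_1,\dots,Y_n$ compact convex sets with $E\cap Y_1\cap\dots\cap Y_n=\emptyset$. Then $E$ is a union of polytopes $E_1,\dots,E_n$, possibly empty, with $E_j\cap Y_j=\emptyset$.*

**Proof.** The case $n=1$ is trivial. For $n>1$, take an affine function $f$ that is positive on $Y_1$ and negative on $E\cap Y_2\cap\dots\cap Y_n$. Put $E_1=E\cap\{f\le0\}$ and apply induction to $E\cap\{f\ge0\}$. □

The next lemma says that, on a forest, infeasibility has a certificate with one block per product. The first half of its proof is the propagation used for tree-structured constraint problems [7].

**Lemma 4.** *Let $F$ be acyclic, and let $T_j\subset X_j$, $j\in F$, be compact convex sets. Suppose that no point of $Q$ serves all of them. Then there are blocks $V^j$, $j\in F$, which cover $Q$ and such that $V^j$ does not serve $T_j$.*

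**Proof.** Blocks not specified below are empty. If some $T_j$ is empty, take $V^j=Q$. Otherwise, since different trees of the forest involve different pools, one tree containing a pool already cannot be served. Root it at a pool $l_0$.

Define sets from the leaves upwards. For a pool $l$, let $Y_l$ be the intersection of $Q_l$ with the sets $Y_j$ of its children. For a product $j$ with parent $l$, put $Y_j=\emptyset$ if $Y_k=\emptyset$ for some child pool $k$. Otherwise put

$$Y_j=\{q_l\in Q_l:\ \exists\,\xi\in T_j\text{ with }x_{lj}\in\operatorname{cone}\{q_l\}\text{ and }x_{kj}\in\operatorname{cone}Y_k\text{ for all children }k\}.$$

These sets are compact and convex, by induction. Indeed, the vectors $x_{lj}$ of the recipes $\xi\in T_j$ that meet the conditions on the children form a compact convex set $Z$. We have $Y_j=Q_l$ if $0\in Z$, and $Y_j=Q_l\cap\operatorname{cone}Z$ otherwise.

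Also by induction, a point of $Y_\nu$ extends to compositions of the pools below the node $\nu$ which serve all products at or below $\nu$. Hence $Y_{l_0}=\emptyset$. It now suffices to prove the following claim, and to apply it with $\nu=l_0$ and $E=Q_{l_0}$.

*Claim. Let $\nu$ be a pool $l$ or a child of $l$, and let $E\subset Q_l$ be a polytope disjoint from $Y_\nu$. Then $\{q\in Q:q_l\in E\}$ is covered by blocks $V^j$, one for each product $j$ at or below $\nu$, with $V^j$ not serving $T_j$.*

We use induction from the leaves, and may assume $E\ne\emptyset$. If $\nu$ is a pool, it must then have children. Split $E$ by Lemma 3 and apply the claim to each child.

Let $\nu$ be a product $j$. If $Y_k=\emptyset$ for a child $k$, the claim for $k$ and the polytope $Q_k$ covers all of $Q$. Otherwise $T_j$ is disjoint from the closed convex cone

$$\{\xi:\ x_{lj}\in\operatorname{cone}E,\ \ x_{kj}\in\operatorname{cone}Y_k\text{ for all children }k,\ \ z_j\text{ arbitrary}\}.$$

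So there is a linear function $f_l^{\mathrm T}x_{lj}+\sum_kf_k^{\mathrm T}x_{kj}$ that is at least $1$ on $T_j$ and at most $0$ on this cone. In particular, $f_l^{\mathrm T}q_l\le0$ on $E$ and $f_k^{\mathrm T}q_k\le0$ on $Y_k$.

Choose $\eta>0$ with $\eta D_j<1$ and put

$$V^j=\{q\in Q:\ q_l\in E,\ \ f_k^{\mathrm T}q_k\le\eta\text{ for all children }k\}.$$

A recipe in $T_j$ served by $V^j$ would give the linear function a value of at most $\eta D_j<1$. So $V^j$ does not serve $T_j$.

Every other point with $q_l\in E$ has $q_k\in E_k:=Q_k\cap\{f_k^{\mathrm T}q_k\ge\eta\}$ for some child $k$. Since $E_k$ is disjoint from $Y_k$, the claim for the children covers these points. □

We shall apply Lemma 4 to the ways of allocating the profit and the capacities among the products. Put

$$W=\Big\{w=(w_{rj})\ge0:\ \sum_jw_{rj}=1,\ \ r=0,\dots,R\Big\},\qquad d=\dim W=(R+1)(J-1).$$

**Lemma 5.** *For every integer $N\ge1$, $W$ has a triangulation with at most $((R+1)N)^d$ simplices of dimension $d$, each of $\ell_\infty$-diameter at most $1/N$.*

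**Proof.** In the coordinates $w_{r1}+\dots+w_{rj}$, $j<J$, the set $W$ is a union of simplices of the Freudenthal–Kuhn triangulation of the grid $N^{-1}\mathbb Z^d$; see [17]. Comparing volumes, their number is
$$N^dd!/((J-1)!)^{R+1}\le N^d(R+1)^d.$$
In these coordinates, two vertices of a simplex differ by $\pm1/N$ times a 0–1 vector. Hence their $w$-coordinates differ by at most $1/N$. □

We can now prove the main upper bound. The proof uses vector labelling, as in simplicial fixed point methods [17].

**Theorem 1.** *For every instance of (P) and every $0<\varepsilon\le1$, there is a partition of $Q$ into at most*

$$J\,\big(5(R+1)J^2/\varepsilon\big)^{(R+1)(J-1)}$$

*blocks $U$, each satisfying $B(U)\le(1+\varepsilon)\rho(G)v^*$.*

**Proof.** By Lemma 2 we may assume $v^*>0$. Write $\rho=\rho(G)$ and put

$$N=\lceil4J/\varepsilon\rceil,\qquad h=1/N,\qquad s=1-Jh,\qquad t=s(1+\varepsilon)\rho v^*.$$

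Since $s^2(1+\varepsilon)\ge(1-\varepsilon/4)^2(1+\varepsilon)>1$, we have $st>\rho v^*$.

*Step 1: a cover for each allocation.* For a vertex $w$ of the triangulation in Lemma 5, let

$$T_j(w)=\{\xi\in X_j:\ \pi_j(\xi)\ge t(w_{0j}-h),\ \ u_{rj}(\xi)\le w_{rj},\ r=1,\dots,R\}.$$

Apply (5) to the positive parts of the numbers $w_{0j}-h$, and discard the products of weight zero. This gives an acyclic $F$ with $\sum_{j\in F}(w_{0j}-h)\ge s/\rho$.

A point serving every $T_j(w)$, $j\in F$, would give a feasible solution of (P) with profit at least $st/\rho>v^*$. So Lemma 4 yields blocks $V^j(w)$ covering $Q$, with $V^j(w)$ not serving $T_j(w)$. For $j\notin F$ put $V^j(w)=\emptyset$.

*Step 2: labels.* Let $V=V^j(w)$ be nonempty. Consider the recipes $\xi\in X_j$ with $x_{lj}\in\operatorname{cone}V_l$ for all $l$. Their vectors $(\pi_j(\xi)/t,u_{1j}(\xi),\dots,u_{Rj}(\xi))$ form a nonempty compact convex set. This set misses the orthant $\{a:a_0\ge w_{0j}-h,\ a_r\le w_{rj}\ (r\ge1)\}$.

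By strict separation there is $\mu\ge0$ with $\sum_{r=0}^R\mu_r=1$ such that all these recipes satisfy

$$\mu_0\big(\pi_j(\xi)/t-w_{0j}+h\big)+\sum_{r\ge1}\mu_r\big(w_{rj}-u_{rj}(\xi)\big)<0.\tag{6}$$

Let $g(w,j)$ be the matrix whose $j$th column is $(\mu_0,-\mu_1,\dots,-\mu_R)$ and whose other entries vanish. Its entries have absolute sum $1$.

*Step 3: the part containing a given point.* Fix $q\in Q$. At each vertex $w$ choose $j(w)$ with $q\in V^{j(w)}(w)$. Extend $w\mapsto g(w,j(w))$ to a map $g$ on $W$ that is affine on each simplex.

Brouwer's theorem, applied to the projection of $w-g(w)$ on $W$, gives $\bar w\in W$ with

$$\langle g(\bar w),w-\bar w\rangle\ge0\qquad\forall w\in W.\tag{7}$$

Let $w^0,\dots,w^d$ be the vertices of a simplex containing $\bar w$, and put

$$U=\bigcap_{m=0}^dV^{j(w^m)}(w^m).$$

This block contains $q$. It is determined by a simplex and $d+1$ indices. As $q$ varies, at most $J^{d+1}((R+1)N)^d$ blocks arise, and they cover $Q$. Since $N\le5J/\varepsilon$, this is within the stated number.

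*Step 4: the bound on $U$.* Suppose that $B(U)\ge t/s$. By Lemma 1, $(\mathrm P_U)$ has a solution $(\xi_j)$ with nonnegative profits whose sum $\bar\pi$ is at least $t/s$. Since $s+Jh=1$, constraint (4) allows us to choose $w^\circ\in W$ with

$$w^\circ_{0j}=\pi_j(\xi_j)/\bar\pi\le\pi_j(s\xi_j)/t,\qquad w^\circ_{rj}\ge u_{rj}(s\xi_j)+h\quad(r\ge1).$$

Apply (6) with $w=w^m$, $j=j(w^m)$ and the recipe $s\xi_j$. It gives

$$\langle g(w^m),w^\circ-w^m\rangle<-h.$$

Also $\langle g(w^m),w^m-\bar w\rangle\le h$, by Lemma 5. Hence $\langle g(w^m),w^\circ-\bar w\rangle<0$ for every $m$.

Since $g(\bar w)$ is a convex combination of the $g(w^m)$, this contradicts (7). Therefore $B(U)<t/s=(1+\varepsilon)\rho v^*$. □

**Remark.** The blocks may overlap. Cutting $Q$ successively along all the hyperplanes used in Step 1 gives a nested partition, of the kind produced by branch and bound, whose bound is no worse. Its size is larger, but is still bounded in terms of $G$, $R$ and $\varepsilon$.

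## 3. Obstructing further reduction

The instances below are specified through cones of recipes, which the following lemma permits.

**Lemma 6.** *Suppose each component reaches each product by at most one route. Then any homogeneous linear inequalities on the recipes can be imposed as quality constraints.*

**Proof.** Such an inequality for product $j$ says that the amounts of the components $i$ in $j$, multiplied by numbers $a_i$, have a nonpositive sum. Take $M>\max|a_i|$. Introduce a quality with level $M+a_i$ in component $i$, with bound $M$ for product $j$, and with bound $2M$ for the other products. □

In the constructions for a given graph $G$, we assume that every product is adjacent to a pool. Any other product lies on no cycle and shares no pool. It can be given a free direct component of its own, unit demand and price $\omega_j$, without affecting the arguments.

**Theorem 2.** *Fix $G$, and give each pool two components of its own, so that $Q=[0,1]^L$ where $L$ is the number of pools.*

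(a) *For every partition of $Q$ there are data, with $R=0$ and $v^*>0$, for which its bound is at least $\chi(G)v^*$.*

(b) *For every $K$ there are data, with $R=0$ and $v^*>0$, for which every partition into at most $K$ parts has bound at least $\rho(G)v^*$.*

**Proof.** Let $\tau_l$ be the proportion of the second component in pool $l$. Let $x'_{lj}$ be the amount of that component in $x_{lj}$, and let $y_{lj}$ be the total amount.

In any partition into at most $K$ parts, two of the $K+1$ points $(m/K,\dots,m/K)$, $m=0,\dots,K$, lie in the same part $U$. Hence there is an $\alpha$ with

$$[\alpha,\alpha+1/K]\subset\operatorname{conv}U_l\qquad\text{for every }l.\tag{8}$$

Let $\omega$ be optimal in the definition of $\chi(G)$ for (a), and of $\rho(G)$ for (b). All components are free. The demand $D_j$ is the degree of $j$ in $G$, and the price is $\omega_j/D_j$. Require the amounts $y_{lj}$ to be equal for all pools adjacent to $j$. Product $j$ then earns at most $\omega_j$, with equality when these amounts are $1$.

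(a) Choose distinct numbers $t_j\in[\alpha,\alpha+1/K]$, and require $x'_{lj}=t_jy_{lj}$. Making product $j$ forces $\tau_l=t_j$ in all its pools. So the products made form an independent set, and $0<v^*\le1$. By (8), all demands can be met in $(\mathrm P_U)$. Lemma 1 gives $B(U)\ge\chi(G)$.

(b) Number the arcs of $G$ by $e=1,2,\dots$, and put $\delta_e=2^{-e}\delta$, where $0<\delta\le1/K$. Require $x'_{lj}-\delta_{lj}y_{lj}$ to be equal for all pools adjacent to $j$. These data do not depend on the partition.

Making product $j$ forces $\tau_l-\delta_{lj}$ to be the same for all its pools. If all products on a cycle were made, the alternating sum of the $\delta_e$ around the cycle would vanish. This is impossible for distinct powers of two. So the products made form an acyclic set, and $v^*\le1$. Any single product can be made, so $v^*>0$.

On the other hand, by (8), the recipes $y_{lj}=1$, $x'_{lj}=\alpha+\delta_{lj}$ are feasible in $(\mathrm P_U)$. Hence $B(U)\ge\rho(G)$. □

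Let $\Gamma_K(G,R)$ be the supremum, over all instances with graph $G$, at most $R$ finite capacities and $v^*>0$, of the least ratio of bound to $v^*$ attainable with at most $K$ parts. Lemma 2 and Theorems 1 and 2 answer the question in the Introduction.

**Corollary 1.** *For all $G$ and $R$,*

$$\Gamma_1(G,R)=\chi(G),\qquad \lim_{K\to\infty}\Gamma_K(G,R)=\rho(G).$$

*The limit equals $1$ if and only if $G$ is a forest.*

**Proof.** Only the last assertion remains. In a forest the set of all products is acyclic. If a cycle passes through $n$ products, the weights $1/(n-1)$ on them are feasible in (3), so $\rho(G)\ge n/(n-1)$. □

**Remark.** The obstruction in Theorem 2(b) survives the McCormick inequalities of the $pq$-relaxation [16]. These add a point $\bar q\in\operatorname{conv}U$ and the conditions $\bar y_{lj}\bar q_l-x_{lj}\in\operatorname{cone}U_l$. Here $\bar y_{lj}$ is any valid upper bound on $y_{lj}$, so $\bar y_{lj}\ge1$.

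Given $0<\beta<1$, take $\delta=\beta/(2K)$. Let $\bar q$ have all coordinates equal to $\bar\tau=\alpha+1/(2K)$. Use the recipes $y_{lj}=1-\beta$, $x'_{lj}=(1-\beta)(\bar\tau+\delta_{lj})$. The composition of $\bar y_{lj}\bar q_l-x_{lj}$ differs from $\bar\tau$ by at most $\delta/\beta=1/(2K)$. So the new conditions hold, and the strengthened bound is at least $(1-\beta)\rho(G)v^*$.

When there are no shared capacities, the exponent of $1/\varepsilon$ in Theorem 1 is $J-1$. It cannot be lowered in general.

**Theorem 3.** *For each $J\ge2$ there is an instance with one pool, $J$ products and $R=0$ in which, for all $0<\varepsilon\le1$, every partition with bound at most $(1+\varepsilon)v^*$ has at least $\varepsilon^{-(J-1)}$ parts.*

**Proof.** The pool mixes $J$ free components in proportions $q_1,\dots,q_J$. Two further components, of costs $1$ and $0$, go directly to all products. Each product has demand $2$ and price $1/2$.

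By Lemma 6, we may require that the direct flows into product $j$ add up to its pool flow $y_j$. We may also require that the costly direct flow be at least $y_j$ minus the amount of component $j$ in the product. The best profit of product $j$ at composition $q$ is then $q_j$. Hence $v^*=1$ and

$$B(U)\ge\sum_jm_j,\qquad\text{where }m_j=\sup_{q\in U}q_j.$$

If $B(U)\le1+\varepsilon$, then $U$ lies in $\{q:q\le m,\ \sum_jq_j=1\}$. This set is congruent to $(\sum_jm_j-1)Q$, so its volume is at most $\varepsilon^{J-1}$ times that of $Q$. □

## 4. An algorithm attaining the factor $\rho(G)$, and its optimality

In this section the data are rational. Let $F$ be acyclic, and let $\mathcal A_F$ be the set of arcs that join $F$ to pools adjacent to at least two products of $F$. These arcs form a forest in which every pool has degree at least two, so $|\mathcal A_F|\le2J$. For $\mathcal A\subset\mathcal A_F$ consider the linear conditions

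$$x_{lj}=p_l\quad\text{on }\mathcal A,\qquad x_{lj}=0\quad\text{on }\mathcal A_F\setminus\mathcal A,\tag{9}$$

where the vectors $p_l$ are additional variables.

**Lemma 7.** *Recipes $\xi_j$, $j\in F$, can all be made from one $q\in Q$ if and only if the recipes $s_j\xi_j$ satisfy (9) for some $\mathcal A$, some vectors $p_l$ and some numbers $s_j>0$.*

**Proof.** Under (9), the nonzero vectors leaving any pool are parallel, and they determine its composition. Conversely, let $x_{lj}=y_{lj}q_l$, and let $\mathcal A$ consist of the arcs of $\mathcal A_F$ with $y_{lj}>0$. Since $\mathcal A$ is a forest, we can choose positive $s_j,t_l$ successively along its trees so that $s_jy_{lj}=t_l$ on $\mathcal A$. Take $p_l=t_lq_l$. □

The algorithm enumerates the scale factors approximately. Put $N=\lceil8J/\varepsilon\rceil$ and $h=1/N$. Let $P$ be the integer specified in the proof below.

*Step 1.* Enumerate the acyclic sets $F$, the sets $\mathcal A\subset\mathcal A_F$, and the vectors $(\hat s_j)_{j\in F}$ with entries in $\{2^a(1+bh):a=0,\dots,P;\ b=0,\dots,N-1\}$.

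*Step 2.* For each choice, solve the following linear program in $(\xi,s,p)$:

$$\max\Big\{\sum_{j\in F}\frac{\pi_j(\xi_j)}{\hat s_j}:\ (9),\ \ \xi_j\in s_jX_j,\ \ \hat s_j\le s_j\le(1+h)\hat s_j,\ \ \pi_j(\xi_j)\ge0,\ \ \sum_{j\in F}\frac{u_{rj}(\xi_j)}{\hat s_j}\le1\ \ \forall r\Big\}.$$

*Step 3.* For the program with the largest value, return the recipes $\xi_j/s_j$.

**Theorem 4.** *For $0<\varepsilon\le1$, the algorithm returns a feasible solution of (P) with profit at least $v^*/((1+\varepsilon)\rho(G))$. For fixed $J$, its running time is polynomial in the input length and $1/\varepsilon$. There is no restriction on $R$.*

**Proof.** By Lemma 7 and $s_j\ge\hat s_j$, the returned solution is feasible. Its profit is at least the value of its linear program divided by $1+h$.

Let $v_F$ be the optimal profit when only products in $F$ are made, and let $F$ maximize $v_F$ among acyclic sets. Then $v^*\le\rho(G)v_F$ by (5). Put $v_0=B(Q)$. Each recipe in a solution of $(\mathrm P_Q)$ is feasible on its own, so $v_F\le v_0\le Jv_F$. We may assume $v_0>0$.

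Scale an optimal solution for $F$ by $1-Jh$. Round its usages up to multiples $b_{rj}$ of $h$, and its profits down to multiples $a_j\ge0$ of $hv_0/J$. Then

$$\sum_{j\in F}b_{rj}\le1,\qquad\sum_{j\in F}a_j\ge(1-2Jh)v_F.$$

By Lemma 7, for some $\mathcal A$ the linear system

$$(9),\qquad \xi_j\in s_jX_j,\qquad \pi_j(\xi_j)\ge a_js_j,\qquad u_{rj}(\xi_j)\le b_{rj}s_j,\qquad s_j\ge1$$

is feasible. Its encoding length is polynomial in the input length and $\log N$. A feasible rational linear system has a solution of polynomial encoding length [15, Chapter 10]. So this system has a solution with all $s_j\le2^P$, where $P$ is a fixed polynomial in the input length and $\log N$.

Choose grid values with $\hat s_j\le s_j\le(1+h)\hat s_j$. Then $(\xi/(1+h),\,s,\,p/(1+h))$ is feasible in Step 2, with value at least $\sum_ja_j/(1+h)$. The returned profit is therefore at least

$$\frac{1-2Jh}{(1+h)^2}\,v_F\ \ge\ \frac{v_F}{1+\varepsilon}.$$

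At most $(8(P+1)N)^J$ linear programs are solved. □

To prove that the factor is optimal, we encode satisfiability as the question whether a projection of a polytope meets a parabola. Hardness of this kind goes back to Pardalos and Vavasis [14] and Matsui [12]. We use the Klee–Minty cube, whose large planar shadows were found in [8]. The additional task here is to make *every* cycle of $G$ enforce the parabola.

Take a 3-CNF formula with $n$ variables, and put $\kappa=1/8$, $\gamma=\kappa^{2n}$ and $t_{n+1}=0$. Give the literals of variable $i$ the values $t_i$ and $1-t_i$. Let $\Pi\subset[0,1]^n$ be defined by

$$\kappa t_{i+1}\le t_i\le1-\kappa t_{i+1}\qquad(i=1,\dots,n),$$

and by the requirement that the literal values in each clause add up to at least $7/8$. Put $\ell(t)=\sum_i\kappa^{2i-2}(t_i-\kappa t_{i+1})$.

**Lemma 8.** *If the formula is satisfiable, some $t\in\Pi$ has $\ell(t)=t_1^2$. Otherwise $\ell(t)\ge t_1^2+\gamma$ for all $t\in\Pi$.*

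**Proof.** The quadratic terms telescope to give

$$\ell(t)-t_1^2=\sum_{i=1}^n\kappa^{2i-2}(t_i-\kappa t_{i+1})(1-\kappa t_{i+1}-t_i),$$

and every term is nonnegative on $\Pi$.

Given a satisfying assignment, put $t_i=1-\kappa t_{i+1}$ for true variables and $t_i=\kappa t_{i+1}$ for false ones. True literals have value at least $7/8$, so $t\in\Pi$. All the terms vanish.

If the formula is unsatisfiable, rounding any $t\in\Pi$ at $1/2$ falsifies a clause. The literals of that clause have values at most $1/2$, and one of them has value at least $7/24$. The corresponding $t_i$ lies in $[1/4,3/4]$. Both factors of the $i$th term are then at least $\kappa$. □

Number the arcs of $G$ by $e=1,2,\dots$, and put

$$a_e=2^e,\qquad H=\sum_ea_e,\qquad \eta=\gamma/(8H).$$

Consider vectors $x$ with coordinates $x[m]$, $-2H\le m\le2H$, and $n$ further coordinates forming a vector $\hat x$. Let $\Lambda$ be the polyhedral cone defined by

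- $x[0]/2\le x[m]\le2x[0]$ for all $m$;
- the inequalities of $\Pi$ for $\hat x$, with their constant terms multiplied by $x[0]$;
- for $\sigma=1,\dots,H$, the two conditions

$$\Big|\frac{x[\sigma]-x[0]}{\sigma\eta}-\hat x_1\Big|\le\frac\gamma8x[0],\qquad\Big|\frac{x[2\sigma]-2x[\sigma]+x[0]}{(\sigma\eta)^2}-\ell(\hat x)\Big|\le\frac\gamma2x[0].\tag{10}$$

Every $x\in\Lambda$ is nonnegative, and every nonzero $x\in\Lambda$ has all $x[m]>0$.

**Lemma 9.** *If the formula is satisfiable, $\Lambda$ contains a vector $\bar x$ with $\bar x[m]=s^m$ for some $s>0$. Otherwise, no nonzero $x\in\Lambda$ satisfies $x[\sigma]=\theta x[0]$ and $x[2\sigma]=\theta x[\sigma]$ for any $\theta$ and any $1\le\sigma\le H$.*

**Proof.** If $(x[0],x[\sigma],x[2\sigma])=(1,\theta,\theta^2)$, the two quotients in (10) equal $a$ and $a^2$, where $a=(\theta-1)/(\sigma\eta)$. Also, for $t_1\in[0,1]$,

$$|a-t_1|\le\gamma/8\quad\Longrightarrow\quad|a^2-t_1^2|<\gamma/2.\tag{11}$$

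In the satisfiable case, take $t$ from Lemma 8 and put $\hat x=t$, $s=1+\eta t_1$. For $\theta=s^\sigma$, the inequality $e^u\le1+u+u^2$ on $[0,1]$ gives $0\le a-t_1\le\sigma\eta\le\gamma/8$. So (10) holds, by (11). The remaining conditions hold because $s^{2H}\le e^{\gamma/4}<2$.

In the unsatisfiable case, suppose such an $x$ exists. Normalize $x[0]=1$, so that $t=\hat x\in\Pi$. Then (10) and (11) give $\ell(t)<t_1^2+\gamma$, contradicting Lemma 8. □

**Theorem 5.** *Fix a graph $G$ containing a cycle. For instances with graph $G$ and $R=0$, with the numbers of components and qualities part of the input, it is NP-hard to distinguish $v^*=\rho(G)$ from $v^*\le1$.*

**Proof.** Give each pool its own free components, one for each coordinate of $\Lambda$. Let $\omega$ be a rational optimal solution of (3). Product $j$ has demand $1$ and price $\omega_j$.

Using Lemma 6, require $x_e\in\Lambda$ for every arc $e$ at $j$. For any two arcs $e,f$ at $j$, also require

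$$x_e[m]=x_f[m+a_e-a_f]\tag{12}$$

whenever both indices lie in $[-2H,2H]$. Since $G$ is fixed, the instance has polynomial size.

Suppose the formula is satisfiable. Let every $q_l$ be proportional to the vector $\bar x$ of Lemma 9. For the arcs at $j$ take $x_e=\beta_js^{a_e}\bar x$, where $\beta_j$ makes the total amount equal to $1$. Then (12) holds and all demands are met. Hence $v^*=\rho(G)$.

Suppose the formula is unsatisfiable, and that a feasible solution makes all the products on a cycle

$$l_0,\ e_1,\ j_1,\ f_1,\ l_1,\ \dots,\ e_k,\ j_k,\ f_k,\ l_k=l_0.$$

By (12) with $m=0$, a product that is made has nonzero flow on all its arcs. Hence $q_{l_0}\in\Lambda$, and (12) gives constants $\theta_i>0$ with

$$q_{l_{i-1}}[m]=\theta_i\,q_{l_i}[m+a_{e_i}-a_{f_i}]$$

whenever both indices are in range.

The arcs of the cycle are distinct. So $\sigma=\sum_i(a_{e_i}-a_{f_i})$ is nonzero, and every partial sum has absolute value at most $H$. Reversing the cycle if necessary, we may assume $\sigma>0$. Composing the relations gives a constant $\theta$ with

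$$q_{l_0}[m+\sigma]=\theta\,q_{l_0}[m]\qquad\text{for }|m|\le H.$$

The cases $m=0$ and $m=\sigma$ contradict Lemma 9. Thus the products made always form an acyclic set, and $v^*\le1$. □

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$ and fix $G$. The infimum of the approximation factors attainable in polynomial time on instances with graph $G$ is $\rho(G)$. These instances admit a fully polynomial approximation scheme if and only if $G$ is a forest.* □

## 5. Application — some pool–product graphs

Table 1 compares the worst-case factor $\chi(G)$ of a partition chosen before the data with the limiting factor $\rho(G)$ of adapted partitions of bounded size. The entries follow directly from (3) and its analogue for $\chi$.

**Table 1.** Worst-case factors for some networks

| Pool–product graph | Fixed partition, $\chi$ | Adapted partition, $\rho$ |
|---|---|---|
| One pool, two products (Haverly's network) | $2$ | $1$ |
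| One pool feeding $J$ products | $J$ | $1$ |
| Cycle through $J$ products, $J$ even | $2$ | $J/(J-1)$ |
| Cycle through $J\ge3$ products, $J$ odd | $2J/(J-1)$ | $J/(J-1)$ |
| Two or more pools, each feeding all $J$ products | $J$ | $J$ |

The second and last rows describe different kinds of gap. With one pool, the factor $J$ is caused by fixing the partition too early. With two pools feeding every product, it survives every adapted partition of prescribed size.

**Example.** Suppose each product draws on exactly two pools. Regard the products as the edges of a multigraph on the pools. Acyclic sets are then its forests.

By Nash-Williams' theorem [13], the least number of forests covering a multigraph is the ceiling of $\max_Z e(Z)/(|Z|-1)$. Here $Z$ ranges over sets of at least two vertices, and $e(Z)$ counts the edges within $Z$. Applying this after replicating every edge many times gives

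$$\rho(G)=\max_{|Z|\ge2}\frac{e(Z)}{|Z|-1}.$$

So $\rho(G)$ is the fractional arboricity of the multigraph. If the multigraph is simple and planar, then $\rho(G)<3$ however large the network is. In contrast, $\chi(G)$ is at least the largest number of products fed by one pool.

**Remark.** We have not determined the best exponent in Theorem 1 when $R>0$. Also, the instances in Theorems 2 and 5 give each pool its own components. If the arcs from components to pools are prescribed as well, Theorems 1 and 4 remain valid, but the best factor may be smaller than $\rho(G)$.
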